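# Delay Improvement Under Sample-Path Energy Guarantees for Multi-User Mobile-Edge Computing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lyapunov-based algorithm of Mao, Zhang, Song and Letaief for multi-user mobile-edge computing (MEC) comes within $O(1/V)$ of the minimum power with $O(V)$ backlog. Its authors add a delay-improved mechanism that, on every sample path, uses the same power and never lengthens a buffer. We ask how much delay can be removed under a guarantee of this kind. Call a mechanism *$\delta$-safe* if it never lengthens a buffer and no CPU or transmitter uses more than $\delta$ extra energy over any time interval. We assume i.i.d. slots, independent non-constant bounded arrivals, and positive power weights. We also assume that, at the minimum-power operating point, every device offloads and the device CPUs and some server core are unsaturated. For large $V$ and $0\le\delta\le c_0\sqrt{V\log V}$, with $c_0>0$ a constant, the least average backlog of a $\delta$-safe mechanism is

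$$\Theta\Big(\min\Big\{V,\ \sqrt{V\log(V+1/\delta)}\Big\}\Big).$$

The existing mechanism therefore stays at $\Theta(V)$, while any fixed $\delta>0$ permits $\Theta(\sqrt{V\log V})$. The optimal order is attained by averaging each device's CPU power over two consecutive slots, with no distributional knowledge and no dropped tasks. The lower bound holds even with knowledge of the future and unlimited radio energy.

## I. Introduction

Mobile-edge computing lets a device divide its workload between its own CPU and a nearby server. When tasks can wait, a controller saves power by keeping the CPUs at steady speeds and transmitting on good channels. The drift-plus-penalty method [2] does this without statistical knowledge, by using queue lengths as prices. These prices are stored as waiting tasks, so a power gap of $O(1/V)$ comes with a backlog of order $V$.

Mao et al. [1] developed such an algorithm for FDMA devices that share a multi-core server. They observed that it sometimes assigns server cycles to a buffer that cannot use them. Their *delay-improved mechanism* runs the algorithm on virtual buffers and gives the unused cycles to other devices. Whatever the arrivals and channels are, the power is unchanged and no buffer is longer than before [1, Proposition 1 and its proof]. An operator can thus enable it at no risk. The size of the gain is not analyzed in [1]. This paper determines the order of the best gain that such a guarantee allows.

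### A. Related Works

For a fading link with strictly convex power, Berry and Gallager [3] showed that excess power $O(1/V)$ requires delay $\Omega(\sqrt V)$. Neely [4] extended this to multi-user downlinks and attained $O(\sqrt V\log V)$. Chen et al. [5] obtained $O(\sqrt V\log^2V)$ in networks by learning the prices. Qu and Varma [6] removed the logarithm for a single queue with controlled arrivals. These works design new controllers and bound long-run averages. They do not compare the controller with drift-plus-penalty on each sample path.

A second line of work keeps the drift-plus-penalty decisions. The closest to ours is that of Huang and Neely [7]. They showed that the backlog concentrates near $V$ times a Lagrange multiplier, and replaced this standing backlog by place-holder bits. For continuous actions this gives $O(\sqrt V\log^2V)$, but it needs an estimate of the multiplier and drops some packets. Floating queues [8], developed for finite action sets, also drop packets. Place-holders were recently applied to MEC in [9], and a virtualization similar to that of [1] appears in [10]. We know of no matching lower bound for this family of methods.

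We use three existing ideas. Steadier CPU speeds do more work for the same energy [11]. A real queue stays short when it is loaded slightly less than a virtual one [12]. Exponential Lyapunov functions give concentration of the backlog [7], [13].

### B. Contributions

- We define $\delta$-safe mechanisms, which include the mechanism of [1] at $\delta=0$. The allowance $\delta$ is an amount of energy and does not grow with the interval, so average power never increases.

- We give an online mechanism that is $\delta$-safe for all arrival and channel sequences. Under Assumptions 1 and 2 (i.i.d. slots with non-constant arrivals, and an unsaturated optimum at which all devices offload), it achieves an $[O(1/V),O(\sqrt{V\log V})]$ power-delay tradeoff for any fixed $\delta>0$. The logarithmic factor is smaller than those obtained in [4], [5], [7] for their models.

- Under the same assumptions, we prove a matching lower bound for all $0\le\delta\le c_0\sqrt{V\log V}$. The bound $\Omega(\sqrt{V\log V})$ persists if tasks may be dropped at rate $O(1/V)$, so it also limits place-holder schemes for this system.

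### C. Organization

Section II describes the system, and Section III states the problem. Section IV presents the mechanism and its sample-path guarantees. Section V gives the upper and lower bounds, and Section VI concludes. The longer proofs are in the Appendix.

## II. System Model

We use the model of [1] with shorter notation. There are $N$ devices and a server with $M$ cores, and slots have length $\tau$. The index $i$ ranges over devices. The index $j$ ranges over all $N+M$ CPUs, with $j>N$ denoting the cores.

| Notation | Description |
|---|---|
| $A_i,\ \Gamma_i$ | Arriving bits and channel gain of device $i$ |
| $Q_i,\ T_i$ | Its backlog at the device and at the server |
| $d_i,\ r_i,\ s_i$ | Service offered by the local CPU, the radio and the server |
| $o_i$ | Bits actually offloaded |
| $L_i$ | CPU cycles per bit |
| $f_j,\ p_i,\ \alpha_i$ | CPU frequency, transmit power and bandwidth share |

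### A. Task and Queueing Models

The arrivals $A_i(t)\in[0,A_{i,\max}]$ and the gains $\Gamma(t)$ are observed at the start of slot $t$. The buffers start empty and follow

$$Q_i(t+1)=\big(Q_i(t)-d_i(t)-r_i(t)\big)^++A_i(t),\qquad T_i(t+1)=\big(T_i(t)-s_i(t)\big)^++o_i(t), \tag{1}$$

where $o_i=\min\{(Q_i-d_i)^+,r_i\}$. The first recursion is unchanged if $r_i$ is replaced by $o_i$.

### B. Execution and Offloading Models

CPU $j$ runs at a frequency $f_j\in[0,f_{j,\max}]$ and draws power $\kappa_jf_j^3$. The offered services satisfy

$$d_i=\frac{\tau f_i}{L_i},\qquad r_i=\alpha_i\omega\tau\log_2\Big(1+\frac{\Gamma_ip_i}{\alpha_iN_0\omega}\Big),\qquad \sum_iL_is_i\le\tau\sum_{j>N}f_j .$$

Here $\omega$ is the bandwidth and $N_0$ is the noise density. The remaining constraints are $s_i\ge0$, $p_i\in[0,p_{i,\max}]$, $\alpha_i\ge\epsilon_A>0$ and $\sum_i\alpha_i\le1$. The weighted sum power is

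$$P=\sum_iw_i(\kappa_if_i^3+p_i)+w_S\sum_{j>N}\kappa_jf_j^3 ,$$

and all weights are positive throughout this paper.

### C. The Reference Algorithm

Let $\boldsymbol\Theta=(\mathbf Q,\mathbf T)$. Let $\Delta\in\mathbb R^{2N}$ have the corresponding entries $A_i-d_i-r_i$ and $r_i-s_i$. In each slot, Algorithm 1 of [1] minimizes $VP+\boldsymbol\Theta(t)\cdot\Delta$. We call it the *reference algorithm*. Ties are broken by any fixed measurable function of $(\boldsymbol\Theta(t),\Gamma(t))$.

By [1, Section IV-B], its local service is $d_i(t)=\psi_i(Q_i(t))$, where

$$\psi_i(Q)=\frac{\tau}{L_i}\min\Big\{f_{i,\max},\sqrt{\frac{\tau Q}{3Vw_i\kappa_iL_i}}\Big\}. \tag{2}$$

Its core frequencies are

$$f_j=\min\Big\{f_{j,\max},\sqrt{\frac{\tau\nu}{3w_S\kappa_j}}\Big\},\qquad \nu=\max_i\frac{T_i}{VL_i}. \tag{3}$$

When $\nu>0$, all server cycles go to buffers attaining this maximum.

## III. Problem Formulation

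### A. Safe Mechanisms and the Performance Metric

The reference algorithm runs on virtual buffers, driven by the true arrivals and channels. A *mechanism* chooses the actions that are actually implemented, and the actual buffers follow (1) under those actions. Plain symbols refer to the reference algorithm, and tildes refer to the mechanism. A mechanism is *online* if it uses only what has been observed so far.

**Definition 1.** A mechanism is *$\delta$-safe* if the following hold for every arrival and channel sequence.

- **(S1)** $\tilde Q_i(t)\le Q_i(t)$ and $\tilde T_i(t)\le T_i(t)$ for all $i$ and $t$.
- **(S2)** Over every interval of slots, each device CPU, server core and transmitter uses at most $\delta$ more energy than under the reference algorithm.

The delay-improved mechanism of [1] is $0$-safe. By Little's law, average delay is proportional to

$$\bar q=\limsup_{n\to\infty}\frac1n\sum_{t<n}\sum_i\mathbb E\big[\tilde Q_i(t)+\tilde T_i(t)\big].$$

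We seek $\bar q^{\,\star}(V,\delta)$, the infimum of $\bar q$ over online $\delta$-safe mechanisms.

### B. Assumptions

Safety needs no statistical assumptions. The bounds on $\bar q$ use the following two.

**Assumption 1.** The pairs $(A(t),\Gamma(t))$ are i.i.d. over slots. Within a slot, $A_1,\dots,A_N$ and the vector $\Gamma$ are independent. Each $A_i$ has mean $\lambda_i$ and positive variance, and $\mathbb E\Gamma_i<\infty$.

**Assumption 2.** There are a price vector $\pi^*=(q^*,v^*)\ge0$ and a stationary randomized policy that minimizes $P+\pi^*\cdot\Delta$ in every slot and has $\mathbb E\Delta=0$. Under this policy, every device has a mean offloading rate $r_i^*>0$. Every device CPU and at least one core run below their maximum frequencies.

The first sentence of Assumption 2 is the optimality condition for minimum average power. The policy has constant frequencies $f_j^*$ and constant local services $d_i^*=\lambda_i-r_i^*$. It serves every server buffer, so $v_i^*=\nu^*L_i$ for some $\nu^*>0$. It uses every transmitter, so $q_i^*>v_i^*$. Hence

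$$q_i^*>v_i^*>0,\qquad f_j^*>0,\qquad \tau\sum_jf_j^*=\sum_iL_i\lambda_i. \tag{4}$$

**Remark 1.** Assumption 2 holds, for example, for identical devices with i.i.d. Rayleigh fading and sufficiently large maximum frequencies. In that case a symmetric optimal policy and symmetric multipliers exist. If the policy did not offload, we would have $v_i^*=0<q_i^*$. Transmitting on sufficiently good channels would then lower $P+\pi^*\cdot\Delta$, a contradiction.

Below, $c$ and $C$ denote positive constants that may change from line to line. They depend only on the system parameters and the distributions, as does the meaning of "large $V$". In particular, they do not depend on $V$, $\delta$ or $t$.

## IV. A Power-Smoothing Mechanism

### A. The Mechanism

The reference CPU speed fluctuates because it follows the queue length. Averaging the *power* of two consecutive slots therefore executes slightly more bits for the same energy. We use part of this surplus to shorten the device buffer, and part to reduce the traffic sent to the server.

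For $\delta>0$, set

$$\theta=\min\Big\{\frac12,\ \frac{\delta}{\max_{i\le N}\tau\kappa_if_{i,\max}^3}\Big\},\qquad d_{i,\max}=\frac{\tau f_{i,\max}}{L_i},\qquad Q_i^0=A_{i,\max}+d_{i,\max}. \tag{5}$$

Define $a_i(t)=\psi_i(\max\{Q_i(t),Q_i^0\})$. The threshold $Q_i^0$ switches off the smoothing when the virtual buffer is nearly empty.

**Algorithm 1: The Power-Smoothing Mechanism (slot $t$)**

1. Observe $A(t)$ and $\Gamma(t)$. Compute the reference action and the next virtual state $\boldsymbol\Theta(t+1)$.
2. Set the frequency of device $i$ so that its local service is
$$\tilde d_i(t)=\Big[d_i(t)^3+\theta\big(a_i(t+1)^3-a_i(t)^3\big)\Big]^{1/3}.$$
3. Compute the surplus $\gamma_i(t)$ and the withheld traffic $h_i(t)$:
$$\gamma_i(t)=\tilde d_i(t)-d_i(t)-\theta\big(a_i(t+1)-a_i(t)\big),\qquad h_i(t)=\min\{\gamma_i(t)/2,\ o_i(t)\}.$$
4. Keep the reference bandwidth shares. Use the least transmit power that gives $\tilde r_i(t)=o_i(t)-h_i(t)$.
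5. Keep the reference core frequencies and server schedule.

When $Q_i(t)$ and $Q_i(t+1)$ exceed $Q_i^0$, Step 2 is simply $\tilde f_i(t)^3=(1-\theta)f_i(t)^3+\theta f_i(t+1)^3$.

### B. Sample-Path Guarantees

**Proposition 1.** *The power-smoothing mechanism is feasible, online and $\delta$-safe. Moreover, on every sample path and for all $t'<t$,*

$$\begin{aligned}
\tilde Q_i(t)&\le Q_i(t)-\min\Big\{\sum_{t'\le u<t}h_i(u),\ \min_{t'\le u<t}\big(Q_i(u+1)-Q_i^0\big)\Big\},\\
\tilde T_i(t)&\le T_i(t)-\min\Big\{\sum_{t'\le u<t}h_i(u),\ \min_{t'\le u<t}\big(T_i(u+1)-o_i(u)\big)\Big\}.
\end{aligned} \tag{6}$$

*Proof.* Fix a device, drop its index, and let $a^0=\psi(Q^0)$.

*Feasibility.* Put $E=\theta(a(t+1)^3-a(t)^3)$. Convexity of the cube gives

$$(a(t)^3+E)^{1/3}-a(t)\ge\theta\big(a(t+1)-a(t)\big).$$

Either $d(t)=a(t)$, or $d(t)<a(t)=a^0$ and $E\ge0$. In the second case, $z\mapsto(z^3+E)^{1/3}-z$ is non-increasing. So in both cases $\gamma(t)\ge0$ and $0\le\tilde d(t)^3\le a(t)^3+E\le d_{\max}^3$. Also $0\le\tilde r(t)\le r(t)$, so the transmit power does not increase.

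*Energy.* The extra CPU energy over $[t',t)$ telescopes to $\tau\kappa\theta(L/\tau)^3(a(t)^3-a(t')^3)$. This is at most $\delta$ by (5). The server's energy is unchanged, which proves (S2).

*Device buffer.* Let $Y(t)=\tilde Q(t)-Q(t)+\theta(a(t)-a^0)$. Then $Y(0)=0$ and $\tilde Q-Q\le Y$. If $\tilde Q(t)>\tilde d(t)+\tilde r(t)$, the inequality $Q(t+1)\ge Q(t)-d(t)-o(t)+A(t)$ gives

$$Y(t+1)\le Y(t)-\gamma(t)+h(t)\le Y(t)-h(t).$$

Otherwise $Y(t+1)=A(t)-Q(t+1)+\theta(a(t+1)-a^0)$, which is at most $Q^0-Q(t+1)$. It is also at most $0$, because $Q(t+1)\le Q^0$ forces $a(t+1)=a^0$. Thus

$$Y(t+1)\le\max\big\{Y(t)-h(t),\ -(Q(t+1)-Q^0)^+\big\}.$$

*Server buffer.* Let $Y'=\tilde T-T$. The actual inflow is at most $o(t)-h(t)$. Considering the cases $\tilde T(t)>s(t)$ and $\tilde T(t)\le s(t)$ gives

$$Y'(t+1)\le\max\big\{Y'(t)-h(t),\ o(t)-T(t+1)\big\},$$

and the last term is non-positive.

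By induction $Y,Y'\le0$, which proves (S1). Iterating the two recursions from $t'$ gives (6). ∎

**Remark 2.** With the slot length and device CPUs used in the simulations of [1], $\tau\kappa_if_{i,\max}^3=1$ mJ. Even at $\theta=1/2$, a device then uses at most $0.5$ mJ of extra energy over its entire lifetime.

## V. Performance Analysis

We first describe the virtual buffers, and then derive the two bounds. Let

$$x(t)=\boldsymbol\Theta(t)-V\pi^*,\qquad Z(t)=\sum_iL_i\big(Q_i(t)+T_i(t)\big).$$

The quantity $Z$ is the backlog measured in CPU cycles, and offloading does not change it. The first lemma is a sub-Gaussian form of the attraction property of [7], adapted to the dynamics (1).

**Lemma 1.** *Under Assumptions 1 and 2, for large $V$ there is $t_0\le CV^2$ such that, for all $t\ge t_0$ and $y\ge0$,*

$$\Pr\{|x(t)|\ge y\}\le C\exp\big(-c\min\{y^2/V,\ y\}\big).$$

*In particular, $\mathbb E|x(t)|\le C\sqrt V$.*

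*Proof.* See Appendix A. ∎

By (2)–(4), we can fix $\rho\in(0,1]$ such that, for large $V$, the following hold in the *typical region* $|x|\le\rho V$.

- **(R1)** Every virtual buffer exceeds every $Q_i^0$ and every possible one-slot CPU service. No cycles are wasted, so $Z(t+1)-Z(t)=\sum_iL_iA_i(t)-\tau\sum_jf_j(t)$.
- **(R2)** Every frequency satisfies $f_j\ge c$ and $|f_j-f_j^*|\le C|x|/V$. Also $d_i\le d_i^*+r_i^*/4$.
- **(R3)** Any two states in the region satisfy $|\psi_i(Q_i)-\psi_i(Q_i')|\ge c|Q_i-Q_i'|/V$.

The next lemma shows that $Z$ does fall as far as these tails allow.

**Lemma 2.** *Under Assumptions 1 and 2, there is $c_1>0$ with the following property. For large $V$ and $\frac14\log V\le\Lambda\le c_1V$, there is an integer $H\le2Ve^{\Lambda}$ such that, for every $t\ge t_0+H$, both statements below hold together with probability at least $1/2$:*

1. *$|x(u)|\le\min\{C\sqrt{V\Lambda},\ \rho V\}$ for all $u\in[t-H,t]$.*
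2. *$Z(t)-Z(t')\ge c\sqrt{V\Lambda}$ for some $t'\in[t-H,t]$.*

*Proof.* See Appendix B. ∎

**Theorem 1.** *Under Assumptions 1 and 2, for large $V$ and every $\delta>0$, the power-smoothing mechanism has the following properties.*

1. *Its average weighted sum power is at most that of the reference algorithm, and hence within $O(1/V)$ of the minimum.*
2. *For every $t\ge CV^3/\theta$,*
$$\sum_i\mathbb E\big[\tilde Q_i(t)+\tilde T_i(t)\big]\le C\min\Big\{V,\sqrt{V\log(V+1/\delta)}\Big\}.$$

*Proof.* See Appendix C. ∎

**Theorem 2.** *Under Assumptions 1 and 2, there is $c_0>0$ such that the following holds for large $V$ and $0\le\delta\le c_0\sqrt{V\log V}$. Consider any mechanism whose $N+M$ CPUs satisfy (S2). It may know the future, violate (S1), and offload without any limit on rate or radio energy.*

1. *With the convention $1/0=\infty$, it has $\bar q\ge c\min\{V,\sqrt{V\log(V+1/\delta)}\}$.*
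2. *If it may also drop tasks, at a long-run mean rate of at most $V^{-3/4}$ bits per slot, it still has $\bar q\ge c\sqrt{V\log V}$.*

*Proof.* See Appendix D. ∎

The reference algorithm is itself $0$-safe, and its backlog is $O(V)$ by Lemma 1. Together with the two theorems, this answers our question.

**Corollary 1.** *Under Assumptions 1 and 2, for large $V$ and uniformly over $0\le\delta\le c_0\sqrt{V\log V}$,*

$$\bar q^{\,\star}(V,\delta)=\Theta\Big(\min\Big\{V,\sqrt{V\log(V+1/\delta)}\Big\}\Big).$$

*In particular, the delay-improved mechanism of [1] has backlog $\Theta(V)$.*

**Remark 3.** The order $\sqrt{V\log V}$ is the same for $\delta=V^{-100}$ and for $\delta=\sqrt V$. Smoothing earns only about $\theta/V^2$ bits per slot, but this removes the standing backlog in polynomial time. What remains is the height of the virtual backlog above its recent minimum. Over a polynomially long window, that height is of order $\sqrt{V\log V}$. A mechanism can avoid it only by departing from the reference energy use by a comparable amount.

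**Remark 4.** The proof of Lemma 1 applies to any fixed initial virtual state, with a larger $t_0$. Part 2 of Theorem 2 therefore covers place-holder schemes that copy the reference frequencies and drop $O(1/V)$ bits per slot. Under Assumptions 1 and 2, no choice of place-holder level gives such a scheme $O(\sqrt V)$ backlog.

## VI. Conclusions

We determined the order of the delay that remains when the algorithm of [1] is improved under a sample-path guarantee. Under Assumptions 1 and 2, keeping its power exactly leaves a backlog of order $V$. Any fixed energy allowance reduces this to $\sqrt{V\log V}$, and no allowance below $c_0\sqrt{V\log V}$ gives a better order.

The results are asymptotic in $V$ for a fixed system. The warm-up bound $O(V^3/\theta)$ is long, and we do not claim that it is optimal. The best backlog for larger allowances, for an allowance pooled across nodes, and for a zero server weight remains open.

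## Appendix

### A. Proof for Lemma 1

*Step 1: growth of the dual function.* For $\pi=(q,v)\ge0$, let $g(\pi)=\mathbb E\min\{P+\pi\cdot\Delta\}$, where the minimum is over actions. This function is concave. We claim that

$$g(\pi^*)-g(\pi)\ge c\min\{|\pi-\pi^*|^2,\ |\pi-\pi^*|\}. \tag{7}$$

The policy in Assumption 2 has $\mathbb E\Delta=0$, so its mean value of $P+\pi\cdot\Delta$ equals $g(\pi^*)$ for every $\pi$. The left side of (7) is therefore its mean suboptimality at price $\pi$. This splits into non-negative terms for the device CPUs, the radio and the server.

Let $\pi$ be near $\pi^*$. The function $w_i\kappa_if^3-q_i\tau f/L_i$ has a bounded second derivative. Its slope at the interior point $f_i^*$ is $-\tau(q_i-q_i^*)/L_i$. So the term for device $i$ is at least $c(q_i-q_i^*)^2$.

With $\nu=\max_iv_i/L_i$, the server term equals

$$\sum_i(\nu L_i-v_i)r_i^*+\sum_{j>N}\Big[w_S\kappa_j(f_j^*)^3-\nu\tau f_j^*-\min_{0\le f\le f_{j,\max}}\big(w_S\kappa_jf^3-\nu\tau f\big)\Big].$$

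In the same way, an unsaturated core contributes at least $c(\nu-\nu^*)^2$. Since $|v_i-v_i^*|\le(\nu L_i-v_i)+L_i|\nu-\nu^*|$, (7) holds near $\pi^*$. Concavity extends it along rays from $\pi^*$.

*Step 2: drift.* Let $\xi(t)=C\big(1+\log(1+\sum_i\Gamma_i(t))\big)$. Take the constant large enough that $\xi(t)$ bounds all arrivals and offered services in slot $t$, all $Q_i^0$, and the norm of $I=x(t+1)-x(t)$. The $\xi(t)$ are i.i.d. They have a finite exponential moment because $\mathbb E\Gamma_i<\infty$.

Let $\phi(x)=\sqrt{V^2+|x|^2}$. The reference action is optimal at price $\boldsymbol\Theta/V$ and feasible at price $\pi^*$. So (7) gives

$$\mathbb E[x\cdot\Delta\mid\boldsymbol\Theta]\le V\big(g(\boldsymbol\Theta/V)-g(\pi^*)\big)\le-c|x|^2/\phi(x).$$

To account for unused service, put $b_i=(d_i+r_i-Q_i)^+$, $b_i'=r_i-o_i$ and $b_i''=(s_i-T_i)^+$. The vector $I-\Delta$ has entries $b_i$ and $b_i''-b_i'$. Since $0\le b_i'\le b_i$ and $q_i^*\ge v_i^*\ge0$,

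$$x\cdot(I-\Delta)\le\sum_i(Q_ib_i+T_ib_i'')\le\sum_i\big((d_i+r_i)^2+s_i^2\big)\le C\xi^2.$$

*Step 3: exponential moment.* Let $U=\phi(x+I)-\phi(x)$ and $\chi=|x|^2/\phi(x)^2$. We have

$$U\le\frac{x\cdot I+|I|^2/2}{\phi(x)},\qquad |U|\le\min\Big\{\xi,\ 2\sqrt\chi\,\xi+\frac{\xi^2}{V}\Big\}.$$

By Step 2, $\mathbb E[U\mid\boldsymbol\Theta]\le-c\chi+C/V$. Use $e^z\le1+z+z^2e^{|z|}$ and fix a sufficiently small $\beta>0$. Then

$$\mathbb E[e^{\beta U}\mid\boldsymbol\Theta]\le1-c\chi+C/V.$$

Let $F(t)=e^{\beta(\phi(x(t))-V)}$. For a large constant $K$, the last bound is at most $1-1/V$ when $|x|^2\ge KV$. Otherwise $F\le e^{\beta K/2}$. Hence

$$\mathbb EF(t+1)\le(1-1/V)\,\mathbb EF(t)+C/V.$$

Since $F(0)\le e^{\beta V|\pi^*|}$, we get $\mathbb EF(t)\le C$ for $t\ge t_0=\lceil\beta|\pi^*|V^2\rceil$. Finally, $\phi(x)-V\ge\frac13\min\{|x|^2/V,|x|\}$, and Markov's inequality proves the lemma. ∎

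### B. Proof for Lemma 2

Let $\sigma^2=\operatorname{Var}(\sum_iL_iA_i)>0$. Let $S_m$ be the sum of $\sum_iL_i(A_i-\lambda_i)$ over $m$ slots. The summands are i.i.d., centered and bounded. Kolmogorov's lower exponential inequality [14, Lemma 8.1] gives constants $K,\varepsilon_0>0$ such that

$$\Pr\{S_m\le-y\}\ge e^{-y^2/(\sigma^2m)}\qquad\text{whenever }K\sqrt m\le y\le\varepsilon_0m. \tag{8}$$

By (R2), there is $C_0$ such that $\tau|\sum_j(f_j-f_j^*)|\le C_0|x|/V$ in the typical region. For a constant $\varepsilon\in(0,1]$, set

$$m=\lfloor\varepsilon V\rfloor,\qquad y=\sigma\sqrt{m\Lambda},\qquad y'=\frac{y}{4C_0\varepsilon}.$$

For large $V$, we have $y'^2/V\ge\sigma^2\Lambda/(32C_0^2\varepsilon)$. Fix $\varepsilon$ so small that $cy'^2/V\ge6\Lambda$, with $c$ taken from Lemma 1. Then fix $c_1$ so small that $\Lambda\le c_1V$ implies $y'\le\rho V$ and $y\le\varepsilon_0m$. For large $V$, (8) gives $p_0:=\Pr\{S_m\le-y\}\ge e^{-\Lambda}$.

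Let $n=\lceil1/p_0\rceil$ and $H=nm$, so that $H\le2Ve^\Lambda\le2e^{5\Lambda}$. Divide $[t-H,t)$ into $n$ blocks of length $m$. Call a block *light* if its centered arrival sum is at most $-y$.

Let $Z^*$ be the value of $Z$ at $V\pi^*$. Lemma 1 gives $\Pr\{|Z(u)-Z^*|>y/8\}\le C/\sqrt\Lambda$ for each $u\ge t_0$. We use four events.

- Some block is light. The blocks are independent, so this has probability at least $1-1/e$.
- No light block starts with $Z>Z^*+y/8$. A block's arrivals are independent of the state at its start, so this fails with probability at most $np_0C/\sqrt\Lambda\le2C/\sqrt\Lambda$.
- $Z(t)\ge Z^*-y/8$. This fails with probability at most $C/\sqrt\Lambda$.
- $|x(u)|\le y'$ throughout $[t-H,t]$. This fails with probability at most $C(H+1)e^{-6\Lambda}\le Ce^{-\Lambda}$.

For large $V$, all four hold with probability at least $1/2$. In that case, let $t'$ be the end of a light block. By (R1) and (4),

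$$Z(t')\le Z^*+\frac y8-y+\frac{mC_0y'}{V}\le Z^*-\frac{5y}8.$$

Thus $Z(t)-Z(t')\ge y/2$. Both $y$ and $y'$ are of order $\sqrt{V\Lambda}$, which proves the lemma. ∎

### C. Proof for Theorem 1

Part 1 follows from (S2) and [1, Theorem 1]. That theorem bounds the reference algorithm's average power by the minimum plus $C/V$ whenever the buffers can be stabilized, which holds here by Lemma 1.

For Part 2, (S1) and Lemma 1 give the bound $CV$. By (5), $\log(V/\theta)\le C\log(V+1/\delta)$. It therefore suffices to prove the bound $C\sqrt{V\log(V/\theta)}$. Set

$$H=\lceil K_1V^3/\theta\rceil,\qquad y=K_2\sqrt{V\log(V/\theta)},$$

where the constant $K_1\ge1$ is chosen below and $K_2$ is chosen after it. We may assume $y\le\rho V$, since otherwise the bound $CV$ suffices. Fix $t\ge t_0+H$. All sums below run over $u\in[t-H,t)$.

Let $G$ be the event that $|x(u)|\le y$ and $\xi(u)\le y$ for all $u\in[t-H,t]$, with $\xi$ as in Appendix A. For sufficiently large $K_2$,

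$$\Pr(G^c)\le CHe^{-cy^2/V}\le1/V.$$

*Step 1: the surplus in one slot.* Fix a device and drop its index. Since $A$ is not constant, there are $\eta,\zeta>0$ with $\Pr\{|A-z|\ge\eta\}\ge\zeta$ for every real $z$. Define

$$J(u)=\mathbf 1\{|A(u)-d(u)-o(u)|\ge\eta\}.$$

On $G$, (R1) gives $a=d$ throughout $[t-H,t]$, and $Q(u+1)-Q(u)=A(u)-d(u)-o(u)$. For $z,z'$ in a fixed compact subset of $(0,\infty)$ and $\theta\le1/2$, strong convexity of the cube gives

$$\big((1-\theta)z^3+\theta z'^3\big)^{1/3}-\big((1-\theta)z+\theta z'\big)\ge c\theta(z-z')^2.$$

With (R2) and (R3), this yields $\gamma(u)\ge c\theta J(u)/V^2$ on $G$.

Choose a constant $R\ge1$ with $\mathbb E(\xi-R)^+\le r^*/8$, and let $\bar o=\min\{o,R\}$. For $0\le z\le R$, we have $\min\{z,o\}\ge z\bar o/R$. Hence, on $G$,

$$h(u)\ge\frac{c\theta}{V^2}\,J(u)\,\bar o(u). \tag{9}$$

*Step 2: the total withheld traffic.* Condition on the past and on $\Gamma(u)$. Then $d(u)$ and $o(u)$ are determined, and $A(u)$ keeps its distribution. So the conditional mean $\hat J(u)$ of $J(u)$ is at least $\zeta$, and the terms $\bar o(u)(J(u)-\hat J(u))$ are bounded martingale differences. By Chebyshev's inequality, outside an event of probability $O(1/H)$,

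$$\sum(A-\lambda)\ge-\frac{r^*H}8,\qquad\sum(\xi-R)^+\le\frac{r^*H}4,\qquad\sum J\bar o\ge\zeta\sum\bar o-\frac{\zeta r^*H}8. \tag{10}$$

On $G$, conservation of bits and (R2) give

$$\sum o=\sum(A-d)-\big(Q(t)-Q(t-H)\big)\ge\sum(A-\lambda)+\frac34r^*H-2y.$$

For large $V$, we have $2y\le r^*H/8$. Also $\bar o\ge o-(\xi-R)^+$. So $G$ and (10) imply $\sum\bar o\ge r^*H/4$, and then $\sum J\bar o\ge\zeta r^*H/8$.

By (9), $\sum h\ge cK_1V$, where $c$ does not depend on $K_1$ or $K_2$. Choose $K_1$ so that, for every device, this exceeds $(|\pi^*|+\rho)V$. On $G$, that quantity bounds every virtual buffer.

*Step 3: the actual backlog.* Suppose that $G$ holds and that (10) holds for all devices. Then (6), with $t'=t-H$, bounds every actual buffer at time $t$ by $3y$.

The complementary event has probability $O(1/V)$. On it, (S1) bounds each buffer by $V|\pi^*|+|x(t)|$. So each buffer has mean at most $3y+C+C\sqrt V$, which proves Part 2. ∎

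### D. Proof for Theorem 2

Take $\Lambda$ and $H$ as in Lemma 2, fix $t\ge t_0+H$, and work on the event in that lemma. Let $\tilde Z$ be the actual backlog in cycles. Let $X(t)$ be the number of cycles of work dropped in $[t-H,t)$, which is zero in Part 1.

Offloading preserves $\tilde Z$, and the CPUs remove at most $\tau\sum_j\tilde f_j(u)$ cycles in slot $u$. Comparing with (R1) over $[t',t)$ and using $\tilde Z(t')\ge0$, we obtain

$$\tilde Z(t)+X(t)\ge Z(t)-Z(t')-W\ge c\sqrt{V\Lambda}-W,\qquad W=\tau\sum_{t'\le u<t}\sum_j\big(\tilde f_j(u)-f_j(u)\big). \tag{11}$$

We bound $W$ in two ways. First, convexity gives $3f_j^2(\tilde f_j-f_j)\le\tilde f_j^3-f_j^3$. Applying (S2) to single slots and using $f_j\ge c$ gives

$$W\le CH\delta. \tag{12}$$

Second, expanding both cubes at $f_j^*$ gives

$$3(f_j^*)^2(\tilde f_j-f_j)\le\tilde f_j^3-f_j^3+C(f_j-f_j^*)^2.$$

Condition (S2) holds for all intervals on each sample path, so it holds for the random interval $[t',t)$. By (R2) and Lemma 2, $(f_j-f_j^*)^2\le C\Lambda/V$ on that interval. Therefore

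$$W\le C\delta+CH\Lambda/V. \tag{13}$$

*The bound $\sqrt{V\log V}$.* Take $\Lambda=\frac14\log V$, so that $H\le2V^{5/4}$. By (13), $W\le C\delta+CV^{1/4}\log V$. If $c_0$ is small and $V$ is large, (11) gives $\tilde Z(t)+X(t)\ge c\sqrt{V\log V}$ with probability at least $1/2$. Hence

$$\mathbb E\tilde Z(t)+\mathbb EX(t)\ge c\sqrt{V\log V}\qquad\text{for all }t\ge t_0+H.$$

The long-run average of $\mathbb EX(t)$ is at most $CHV^{-3/4}\le C\sqrt V$. The backlog in bits is at least $\tilde Z/\max_iL_i$. Averaging over $t$ proves Part 2. It also proves Part 1 for $\delta\ge V^{-2}$, since then $\log(V+1/\delta)\le3\log V$.

*Small allowances.* If $\delta<V^{-2}$, take $\Lambda=\min\{\frac14\log(1/\delta),\ c_1V\}$, which is admissible for large $V$. For $\delta>0$, (12) gives $W\le CV\delta^{3/4}\le C$. For $\delta=0$, it gives $W\le0$. By (11),

$$\mathbb E\tilde Z(t)\ge c\sqrt{V\Lambda}\ge c\min\Big\{V,\sqrt{V\log(V+1/\delta)}\Big\}\qquad\text{for all }t\ge t_0+H.$$

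This completes Part 1. The argument used neither causality, nor (S1), nor any limit on offloading. ∎
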